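# Shortest experiments for data-driven output synchronization of generic leader-follower multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many exact input-state samples are needed for output synchronization of heterogeneous linear multi-agent systems, in the setting of Jiao et al. Each follower has $p$ independent outputs and at least $p$ inputs, and its measured disturbances do not depend on its dynamics. Allowing adaptive and randomized experiments, we determine the exact number of samples that their protocol needs for almost every follower. For a follower with $n$ states, no feedthrough and no disturbance, this number is $n+p$, and no linear time-invariant protocol needs fewer. We then consider experiments on such a follower with only $n+k$ samples, $1\le k<p$. For Gaussian follower matrices and a first-order leader, the best error that can be guaranteed with a large feedback gain $L$ is, with high probability, of order $L^{-k}$. An example illustrates the results.

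## I. Introduction

Model-based protocols for output synchronization of heterogeneous agents rely on solutions of regulator equations [2]. In the informativity approach [3], the model is replaced by the set of all systems that explain a given data set. In [4], this approach is applied to the regulator problem. In [1], Jiao et al. characterize the input-state data, with measured disturbances, from which a distributed protocol can be designed for a leader-follower network. For related synchronization problems, see [5]–[7]. The conditions of [1] can hold for data that do not identify the followers. They do not tell whether such data can be *produced* without knowing the followers.

The length of experiments has been studied for other objectives. In [8], a controllable system with $n$ states and $m$ inputs is identified from $n+m$ samples by choosing the inputs online. The input-output case is solved in [9]. In [10] and [12], the shortest predetermined experiments are found for testing system properties and for robust stabilization, respectively. In [11], online experiments for stabilization are shown to be shortest for certain uncontrollable systems. These results do not give the length of the shortest adaptive experiment for synchronization.

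In the present paper, we determine this length, and thereby how far the results of [1] can be improved. Consider a disturbance-free follower with $p\le m$ independent outputs and no feedthrough. Our results are then as follows.

1. For every experiment strategy and almost every follower, $n+p$ samples are necessary, and one strategy attains this number. If $m=p$, informative data almost surely identify the follower.
2. No linear time-invariant protocol needs fewer samples, whatever its order and even if it is centralized. For $p\ge2$, this extends to all protocols that keep the state bounded.
3. For Gaussian follower matrices and $n+k$ samples, $0\le k<p$, with high probability no linear time-invariant protocol with gain $L\ge 1$ guarantees an error below a constant times $L^{-k}$. For a first-order leader, $k\ge1$ and large $L$, this order is attained.

We also treat measured disturbances and feedthrough. With feedthrough, the protocol of [1] can be improved, and we quantify by how much.

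Our lower bounds use a Gaussian conditioning argument that is standard for matrix-vector queries [13], [14]; see also [15] for the query complexity of linear equations. Those bounds do not give ours, since the $p$ output equations are known here and only the $n$ state equations are unknown. The extra samples arise because the same data must certify both a steady state and stability.

The remainder is structured as follows. Section II fixes notation and Section III states the problem. Section IV collects preliminary results. Section V contains the main results, Section VI an example, and Section VII the conclusions.

## II. Notation and graph theory

### A. Notation

We use Euclidean and spectral norms. A square matrix is *stable* if its eigenvalues lie in the open unit disc. Vertical stacking is denoted by $\operatorname{col}$, the conjugate transpose by $^*$, and the complexification of a real subspace $\mathcal V$ by $\mathcal V^{\mathbb C}$. We write $\operatorname{gr}K=\{(x,Kx)\mid x\in\mathbb R^n\}$.

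### B. Graph theory

The followers communicate over a simple directed graph. The weight $a_{ij}\ge0$ is positive if follower $i$ receives information from follower $j$. Likewise, $g_i\ge0$ is positive if it receives information from the leader. A *root* is a node from which every node can be reached.

## III. Problem formulation

The leader is the known system
$$x_r(t+1)=Sx_r(t),\qquad y_r(t)=Rx_r(t),$$
with $x_r\in\mathbb R^r$ and $y_r\in\mathbb R^p$. Follower $i=1,\dots,N$ is given by
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+E_iw_i(t),\qquad y_i(t)=C_ix_i(t)+D_iu_i(t),$$
with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. The matrices $C_i,D_i$ are known, and $\Theta_i=[A_i\ B_i\ E_i]$ is unknown. The following assumptions hold throughout. The first is taken from [1].

**Assumption 1.** The pair $(R,S)$ is observable, and the eigenvalues of $S$ are simple and of modulus one. The graph has a root $i$ with $g_i>0$.

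**Assumption 2.** For each $i$, the matrix $H_i=[C_i\ D_i]$ has rank $p$, and $m_i\ge p$.

An experiment with $\tau_i$ samples gives matrices $X_{i-},U_{i-},W_{i-}$, whose columns are $x_i(t),u_i(t),w_i(t)$ for $0\le t<\tau_i$, and the matrix $X_{i+}$ of successor states. A system $\tilde\Theta_i$ is *consistent* if
$$X_{i+}=\tilde\Theta_i\operatorname{col}(X_{i-},U_{i-},W_{i-}).$$
The *effective length* of the experiment is
$$T_i=\tau_i-\operatorname{rank}W_{i-}.$$

The protocol considered in [1] is
$$v_i(t+1)=Sv_i(t)+F\,\frac{\sum_ja_{ij}(v_j(t)-v_i(t))+g_i(x_r(t)-v_i(t))}{1+g_i+\sum_ja_{ij}},\tag{1}$$
$$u_i(t)=K_i(x_i(t)-\Pi_iv_i(t))+\Gamma_iv_i(t).\tag{2}$$
Closed-loop properties always refer to $w_i=0$. In our constructions we take $F=S$. The errors $v_i-x_r$ then evolve by the Kronecker product of a substochastic matrix and $S$, which is stable by Assumption 1.

**Definition 1** ([1]). The data are *informative for output synchronization* if one protocol (1)–(2) yields $y_i-y_r\to0$, $v_i-x_r\to0$ and $x_i-\Pi_iv_i\to0$ for all $i$, all consistent systems and all initial states.

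We will compare (1)–(2) with a much larger class.

**Definition 2.** A *linear protocol* is any causal finite-dimensional linear time-invariant system with inputs $x_r,x_1,\dots,x_N$ and outputs $u_1,\dots,u_N$. Its *gain* $K_i$ is its direct feedthrough from $x_i$ to $u_i$. It is *admissible* if the closed loop with $x_r=0$ is stable for all consistent systems. Its *guaranteed error* $\varepsilon_i$ is the supremum of $\limsup_{t\to\infty}\|y_i(t)-y_r(t)\|$ over all consistent systems and all $\|x_r(0)\|\le1$.

In the experiment, the initial states and disturbance sequences are arbitrary but fixed. In particular, they do not depend on the unknown matrices.

**Definition 3.** A *strategy* chooses $u_i(t)$ as a Borel function of $x_i(0),\dots,x_i(t)$ and a random seed independent of $\Theta_i$. A statement holds *almost surely* if it holds with probability one for Lebesgue-almost all $(\Theta_1,\dots,\Theta_N)$.

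The exceptional set may depend on the strategy. The seed may include the disturbance sequences and the true matrices of the other followers, so cooperative experiments are covered.

**Problem 1.** Find the least effective lengths for which some strategy almost surely produces informative data. Determine whether other protocols need fewer samples, and which errors can be guaranteed from shorter experiments.

## IV. Preliminary results

We omit the index $i$ when discussing a single follower.

### A. Informativity and the data space

Let $z(t)=\operatorname{col}(x(t),u(t),w(t))$ and $Z_t=[z(0)\ \cdots\ z(t-1)]$. Define the *data space*
$$\mathcal D_t=\{(x,u)\mid(x,u,0)\in\operatorname{im}Z_t\},\qquad\mathcal D=\mathcal D_\tau.$$
Then
$$\dim\mathcal D=\operatorname{rank}Z_\tau-\operatorname{rank}W_-\le T.\tag{3}$$
A matrix $[\tilde A\ \tilde B]$ is part of a consistent system if and only if it agrees with $[A\ B]$ on $\mathcal D$. Indeed, a linear map on $\mathbb R^{n+m}\times\{0\}$ extends to a map vanishing on $\operatorname{im}Z_\tau$ exactly when it vanishes on the intersection of these spaces.

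**Proposition 1** ([1, Theorem 4]). *The data are informative for output synchronization if and only if, for every follower:*

1. *there is a $K$ with $\operatorname{gr}K\subseteq\mathcal D$ and $A+BK$ stable;*
2. *there are $\Pi,\Gamma$ with $\operatorname{im}\operatorname{col}(\Pi,\Gamma)\subseteq\mathcal D$ and*
$$A\Pi+B\Gamma=\Pi S,\qquad C\Pi+D\Gamma=R.\tag{4}$$

In [1], these conditions are expressed through matrices $X_-^\dagger$ and $M$ satisfying $Z_\tau X_-^\dagger=\operatorname{col}(I,K,0)$ and $Z_\tau M=\operatorname{col}(\Pi,\Gamma,0)$.

### B. Online experiments

The first fact below is the basic step of [8]. The second is the conditioning argument mentioned in the introduction.

**Proposition 2.** *Let $w=0$ and let $(A,B)$ be controllable. If $\mathcal D_t\ne\mathbb R^{n+m}$, then there is a $u(t)$ with $(x(t),u(t))\notin\mathcal D_t$.*

*Proof.* Otherwise $\mathcal D_t=\mathcal X\times\mathbb R^m$, where $\mathcal X$ contains $x(0),\dots,x(t)$. Then $A\mathcal X+\operatorname{im}B\subseteq\mathcal X$, so $\mathcal X=\mathbb R^n$ by controllability. ∎

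Let $\mathcal F_t$ be the $\sigma$-algebra generated by the seed and $x(0),\dots,x(t)$. It determines $z(0),\dots,z(t)$.

**Lemma 3.** *Let $\Theta-\Theta_0$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\Theta_0$ fixed and $\sigma>0$. On the event $z(t)\notin\operatorname{im}Z_t$, let $f$ be the normalized component of $z(t)$ orthogonal to $\operatorname{im}Z_t$. Given $\mathcal F_t$, the vector $\Theta f$ has law $\mathcal N(\Theta_0f,\sigma^2I)$. In particular, $x(t+1)$ has a conditional density.*

*Proof.* We claim that, given $\mathcal F_t$, the map $\Theta$ is known on $\operatorname{im}Z_t$ and retains its Gaussian law on the orthogonal complement. This holds at $t=0$. If $z(t)\in\operatorname{im}Z_t$, the next state reveals nothing new. Otherwise it reveals exactly $\Theta f$, which is conditionally independent of the restriction of $\Theta$ to $(\operatorname{im}Z_{t+1})^\perp$. The claim follows by induction, and it implies the lemma. ∎

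Gaussian and Lebesgue measure have the same null sets. By Fubini's theorem, we may therefore take $\Theta$ Gaussian when proving almost sure statements.

## V. Shortest experiments for output synchronization

In this section, we address Problem 1. Fix an eigenvalue $\lambda$ of $S$ and a unit eigenvector $\phi$, real if $\lambda$ is real. By observability, $b=R\phi\ne0$. Let $Q\in\mathbb C^{(p-1)\times p}$ have orthonormal rows with $Qb=0$, and define
$$\Phi(x,u)=\big(Ax+Bu-\lambda x,\ Q(Cx+Du)\big).$$
A complex pair $(\pi,\gamma)$ with $A\pi+B\gamma=\lambda\pi$ is called a *steady state*, with *output* $C\pi+D\gamma$.

### A. The protocol of Jiao et al.

The following lemma is the source of the exact lower bounds. It shows that a steady state with a prescribed output can only be found by also collecting $n$ independent directions with zero output.

**Lemma 4.** *For every strategy, the following holds almost surely for all $\tau$. If $\mathcal D_\tau^{\mathbb C}$ contains a steady state with output $b$, then*
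$$\dim(\mathcal D_\tau\cap\ker H)\ge n.\tag{5}$$

*Proof.* Fix $t$ and consider the event $\mathcal D_{t+1}\ne\mathcal D_t$, which is determined by $\mathcal F_t$. On this event,
$$\mathcal D_{t+1}=\mathcal D_t\oplus\operatorname{span}\{f\},\qquad(f,0)\in z(t)+\operatorname{im}Z_t,$$
with $f$ determined by $\mathcal F_t$. Both the subspace $\mathcal V=\Phi\mathcal D_t^{\mathbb C}$ and the vector $\Phi f-(x(t+1),0)$ are determined by $\mathcal F_t$ as well.

The values of $x(t+1)$ for which $\Phi f\in\mathcal V$ form a possibly empty affine subspace of $\mathbb R^n$. It is proper unless $\mathbb C^n\times\{0\}\subseteq\mathcal V$. By Lemma 3, almost surely for all such $t$,
$$\Phi f\in\mathcal V\quad\Longrightarrow\quad\mathbb C^n\times\{0\}\subseteq\mathcal V.\tag{6}$$

Now let $t+1\le\tau$ be the first time at which the complexified data space contains a steady state with output $b$. This steady state belongs to $\ker\Phi$ but not to $\mathcal D_t^{\mathbb C}$. Hence $\Phi f\in\mathcal V$, and (6) gives
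$$\mathcal V=\Phi\mathcal D_{t+1}^{\mathbb C}=\mathbb C^n\times QH\mathcal D_{t+1}^{\mathbb C}.$$
Since $\ker Q$ has dimension one,
$$\dim\mathcal D_{t+1}-1=\dim\mathcal D_t\ge\dim\mathcal V\ge n+\dim H\mathcal D_{t+1}-1.$$
This is (5) at time $t+1$. It persists because the data spaces increase. ∎

The next lemma provides the experiments that attain our bounds.

**Lemma 5.** *Let $\mathcal Y\subseteq\mathbb R^p$ be a subspace of dimension $k\ge1$ with $\mathcal Y+\operatorname{im}D=\mathbb R^p$. There are a matrix $K_0$ and an injective $G\in\mathbb R^{m\times k}$, depending only on $C,D,\mathcal Y$, such that*
$$\hat A=A+BK_0,\quad\hat B=BG,\quad\hat C=C+DK_0,\quad\hat D=DG$$
*satisfy $\operatorname{im}[\hat C\ \hat D]=\mathcal Y$. Apply $u(t)=K_0x(t)+G\nu(t)$, with independent standard Gaussian $\nu(t)$. Then, almost surely:*

1. *$(\hat A,\hat B)$ is controllable;*
2. *for each eigenvalue $\mu$ of $S$, the matrix $\begin{bmatrix}\hat A-\mu I&\hat B\\ \hat C&\hat D\end{bmatrix}$ maps $\mathbb C^{n+k}$ bijectively onto $\mathbb C^n\times\mathcal Y^{\mathbb C}$;*
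3. *whenever $T\ge n+k$, the data space equals $\mathcal D_\star=\{(x,K_0x+G\nu)\mid x\in\mathbb R^n,\ \nu\in\mathbb R^k\}$.*

*Proof.* Since $\mathcal Y+\operatorname{im}D=\mathbb R^p$, we can choose $K_0$ with $\operatorname{im}\hat C\subseteq\mathcal Y$. The space $\{u\mid Du\in\mathcal Y\}$ has dimension $m-p+k\ge k$. It therefore has a $k$-dimensional subspace that $D$ maps onto $\mathcal Y\cap\operatorname{im}D$. Let the columns of $G$ be a basis of this subspace. By Assumption 2, each $y\in\mathcal Y$ can be written as $\hat Cx+Du$, and then $Du\in\mathcal Y\cap\operatorname{im}D$. Thus $\operatorname{im}[\hat C\ \hat D]=\mathcal Y$.

The map $(A,B)\mapsto(\hat A,\hat B)$ is linear and surjective. It thus suffices to prove 1) and 2) for almost all $(\hat A,\hat B)$, and for 1) this is well known. For 2), let the $n$ columns of $V$ be a real basis of $\ker[\hat C\ \hat D]$. Bijectivity is equivalent to
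$$\det\big([\hat A\ \hat B]V-\mu[I\ 0]V\big)\ne0.$$
This determinant is a nonzero polynomial, because $[\hat A\ \hat B]V$ ranges over all real $n\times n$ matrices.

For 3), note that $\mathcal D_t\subseteq\mathcal D_\star$. We show by induction that $z(t)\notin\operatorname{im}Z_t$ as long as $\mathcal D_t\ne\mathcal D_\star$. At $t=0$ this follows from $\nu(0)\ne0$. For $t\ge1$, the induction hypothesis and Lemma 3 show that $(x(t),\nu(t))$ has a density given $Z_t$. Hence $(x(t),u(t))$ has a conditional density on $\mathcal D_\star$. The pairs $(x,u)$ with $(x,u,w(t))\in\operatorname{im}Z_t$ form the empty set or a translate of $\mathcal D_t$, so they are almost surely avoided.

Consequently, if $\mathcal D\ne\mathcal D_\star$, then $\operatorname{rank}Z_\tau=\tau$, and (3) gives $T=\dim\mathcal D<n+k$. ∎

These lemmas lead to our first main result.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and define*
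$$\kappa_i=p-\operatorname{rank}D_i+\dim(\operatorname{im}D_i\cap\operatorname{im}R).$$

1. *For every strategy, almost surely, the data are informative for output synchronization only if $T_i\ge\dim\mathcal D_i\ge n_i+\kappa_i$ for all $i$, where $\mathcal D_i$ is the data space of follower $i$.*
2. *There is a strategy, using only local measurements, for which almost surely the data are informative whenever $T_i\ge n_i+\kappa_i$ for all $i$.*

*Proof.* 1) Take $K,\Pi,\Gamma$ from Proposition 1. Then $(\Pi\phi,\Gamma\phi)\in\mathcal D^{\mathbb C}$ is a steady state with output $b$. Lemma 4 gives $\dim\mathcal D\ge n+\dim H\mathcal D$. From $\operatorname{gr}K\subseteq\mathcal D$ and Assumption 2 we obtain
$$H\mathcal D+\operatorname{im}D=\mathbb R^p.\tag{7}$$
Moreover, $\operatorname{im}R\subseteq H\mathcal D$ by (4). Therefore
$$\dim H\mathcal D=p-\operatorname{rank}D+\dim(H\mathcal D\cap\operatorname{im}D)\ge\kappa.$$

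2) Let $\mathcal Y$ be the sum of $\operatorname{im}R$ and a complement of $\operatorname{im}R+\operatorname{im}D$ in $\mathbb R^p$. Its dimension is $\kappa\ge1$. The strategy of Lemma 5 gives $\mathcal D=\mathcal D_\star$. Choose $\hat K$ with $\hat A+\hat B\hat K$ stable. Then $K=K_0+G\hat K$ satisfies the first condition of Proposition 1. By Lemma 5.2, equations (4) can be solved within $\mathcal D^{\mathbb C}$ on each eigenvector of $S$. These eigenvectors form a basis, and taking real parts gives the second condition. ∎

**Remark 1.** The lower bound holds for all lengths simultaneously, so it covers data-dependent stopping. If $D=0$ and $m=p$, it gives $\mathcal D=\mathbb R^{n+m}$. For such followers, the conditions of [1] are almost surely not met before $(A,B)$ has been identified.

The bound does not follow from counting ranks in Proposition 1, because much shorter informative data can exist.

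**Proposition 7.** *Let $w=0$, let $(A,B)$ be controllable, and suppose that (4) has a solution with $\Pi$ injective. From every initial state, some input sequence of length $n+1$ gives data satisfying both conditions of Proposition 1.*

*Proof.* Choose $K_0$ with $K_0\Pi=\Gamma$. Then $\operatorname{im}\Pi$ is invariant under $A+BK_0$, and the restriction is similar to $S$. By pole placement on the quotient, we can modify $K_0$, keeping $K_0\Pi=\Gamma$, so that all eigenvalues of $A+BK_0$ are simple. By the Hautus test, there is a vector $g$ with $(A+BK_0,Bg)$ controllable. Proposition 2, applied to this pair, gives $\mathcal D=\{(x,K_0x+g\nu)\}$ after $n+1$ steps. This space contains $\operatorname{im}\operatorname{col}(\Pi,\Gamma)$ and the graph of a stabilizing gain. ∎

Injectivity of $\Pi$ is automatic if $D=0$ and $R$ has full column rank. When $\kappa>1$, Theorem 6 shows that any one strategy finds such short data only for a null set of followers.

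### B. Other protocols

We now ask whether a different protocol could use fewer samples. The following auxiliary lemma adapts to dynamic protocols the perturbation argument used for static regulators in [4, Theorem 8].

**Lemma 8.** *Suppose that an admissible linear protocol has gain $K$ and guaranteed error $\varepsilon<\infty$ at a given follower. Then $\operatorname{gr}K\subseteq\mathcal D$. Moreover, (5) holds, or $\mathcal D^{\mathbb C}$ contains a steady state $z$ with $\|Hz-b\|\le2\varepsilon$.*

*Proof.* Fix the other followers at their true dynamics and regard them as part of the protocol. Let $\mathbf A$ be the closed-loop matrix, with $x$ as the first block of the state. Let $J$ map this state to $(x,u)$ when $x_r=0$. Put $J_0=\operatorname{col}(I_n,0)$ and $\Psi(s)=J(sI-\mathbf A)^{-1}J_0$. Then
$$[sI-A\ \ {-B}]\,\Psi(s)=I,\qquad\lim_{s\to\infty}s\Psi(s)=\operatorname{col}(I,K).\tag{8}$$

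For $\omega\in\mathcal D^\perp$ and $h\in\mathbb R^n$, the matrix $[A\ B]+h\omega^\top$ belongs to a consistent system. Its closed-loop characteristic polynomial is
$$\det(sI-\mathbf A)\,\big(1-\omega^\top\Psi(s)h\big).$$
For fixed $|s|\ge1$, this is bounded in $h$, since all roots lie in the unit disc. Thus $\omega^\top\Psi(s)=0$. It follows that $\operatorname{im}\Psi(s)\subseteq\mathcal D^{\mathbb C}$, and (8) gives $\operatorname{gr}K\subseteq\mathcal D$.

For the leader trajectory $\lambda^t\phi$, the true pair $(x,u)$ approaches $\lambda^tz$ for a steady state $z$. For the perturbed system, the amplitude $z_h$ satisfies $z_h=z+\Psi(\lambda)h\,\omega^\top z_h$. Since $\omega^\top\Psi(\lambda)=0$,
$$z_h=z+\Psi(\lambda)h\,\omega^\top z.$$
Taking real and imaginary parts of the leader trajectory shows that $\|Hz_h-b\|\le2\varepsilon$ for all $h$.

If $z\in\mathcal D^{\mathbb C}$, we are done. Otherwise choose $\omega$ with $\omega^\top z\ne0$. Boundedness in $h$ forces $H\Psi(\lambda)=0$. By (8), $\Psi(\lambda)$ has rank $n$, which proves (5). ∎

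**Theorem 9.** *Let Assumptions 1 and 2 hold.*

1. *For every strategy, almost surely, an admissible linear protocol with $\varepsilon_i=0$ exists only if $T_i\ge n_i+p-\operatorname{rank}D_i$.*
2. *There is a local strategy for which, almost surely, a distributed admissible linear protocol with all $\varepsilon_i=0$ exists whenever $T_i\ge n_i+\max\{1,\,p-\operatorname{rank}D_i\}$ for all $i$.*

*Proof.* 1) Lemmas 8 and 4 give (5) and $\operatorname{gr}K\subseteq\mathcal D$. The latter implies (7), so $\dim H\mathcal D\ge p-\operatorname{rank}D$. Now use (3).

2) We use the classical internal model construction [16], [17] on a subspace of the outputs. Apply Lemma 5 with $k=\dim\mathcal Y=\max\{1,p-\operatorname{rank}D\}$. Then $\hat A$ and $\hat B$ are common to all consistent systems. Choose $K_r$ with $\operatorname{im}(R-DK_r)\subseteq\mathcal Y$, and a vector $g$ with $(S,g)$ controllable. With $v$ generated by (1), set
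$$u=K_0x+K_rv+G\nu,\qquad e=y-Rv,$$
$$\eta(t+1)=(S\otimes I_k)\eta(t)+(g\otimes I_k)e(t).$$
Here $e=\hat Cx+\hat D\nu+(DK_r-R)v$ lies in $\mathcal Y$, which we identify with $\mathbb R^k$.

The system with state $(x,\eta)$ and input $\nu$ is controllable. To see this, let $(\xi,\zeta)$ be a left eigenvector annihilating its input matrix. By Lemma 5.1, $\zeta\ne0$, so the eigenvalue belongs to $S$. Lemma 5.2 then gives $\zeta^*(g\otimes I_k)=0$, contradicting controllability of $(S\otimes I_k,g\otimes I_k)$.

Hence one feedback from $(x,\eta)$ to $\nu$ stabilizes all consistent systems. The unknown matrix $BK_r$ only multiplies $v$, which does not depend on $(x,\eta)$, so the protocol is admissible.

For any consistent system and any eigenvalue $\mu$ of $S$, the amplitudes of $\eta$ and $e$ at $\mu$ satisfy
$$((\mu I-S)\otimes I_k)\eta_\mu=(g\otimes I_k)e_\mu.$$
Multiply by $\psi^*\otimes I_k$, where $\psi^*S=\mu\psi^*$ and $\psi\ne0$. Since $\psi^*g\ne0$, we obtain $e_\mu=0$. Thus $e\to0$, and hence $y-y_r\to0$. ∎

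**Remark 2.** If $\operatorname{rank}D_i<p$, the two bounds coincide. The protocol of [1] then needs exactly $\dim(\operatorname{im}D_i\cap\operatorname{im}R)$ more samples than the best linear protocol. In particular, it is optimal if $D_i=0$. If $\operatorname{rank}D_i=p$, the bounds differ by one sample, and the length $n_i+\operatorname{rank}R$ of Theorem 6 can be reduced to $n_i+1$.

For disturbance-free followers without feedthrough, nonlinear and adaptive protocols do not help either, provided that $p\ge2$.

**Proposition 10.** *Let $D=0$, $w=0$, $p\ge2$ and $\tau<n+p$. For every strategy, almost surely there are a leader trajectory and a consistent system for which no initial state and input sequence give bounded $x$ and $y-y_r\to0$.*

*Proof.* Almost surely $(A,B)$ is controllable. Using Proposition 2, prolong the experiment until $\dim\mathcal D=n+p-1$. This only shrinks the set of consistent systems. The data space has now grown at least $n+1$ times. By Lemma 3, the states following the first $n$ of these steps are almost surely independent, and they are columns of $X_-$.

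Thus $\mathcal D$ projects onto the state space, and $\dim(\mathcal D\cap\ker H)=n-1$. By Lemma 4, $\mathcal D^{\mathbb C}$ contains no steady state with output $b$.

Choose a linear projection $P$ of $\mathbb R^{n+m}$ onto $\mathcal D$ that preserves the state component. The system $[A\ B]P$ is consistent. All its pairs $(x(t),x(t+1))$ lie in
$$\mathcal R=\{(x,Ax+Bu)\mid(x,u)\in\mathcal D\}.$$
Take $x_r(0)=\phi$ if $\lambda$ is real, and $x_r(0)=\phi+\bar\phi$ otherwise. Suppose that $x$ is bounded and $Cx-y_r\to0$. Then the averages
$$\frac1M\sum_{t=0}^{M-1}\lambda^{-t}(x(t),x(t+1))$$
have an accumulation point $(\pi,\lambda\pi)\in\mathcal R^{\mathbb C}$ with $C\pi=b$. This gives a steady state in $\mathcal D^{\mathbb C}$ with output $b$, a contradiction. ∎

### C. Approximate synchronization from shorter experiments

We continue with a disturbance-free follower without feedthrough. Below $n+p$ samples, accuracy has to be paid for with feedback gain. Our last main result quantifies this.

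**Theorem 11.** *Let Assumptions 1 and 2 hold. Consider a follower with $D=0$ and $w=0$, for which $[A\ B]-\Theta_0$ has independent $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$. Let $\tau=n+k$ with $0\le k<p$, and let $0<\delta<1$. There are positive constants $c,c',L_0$, depending only on $\delta,\Theta_0,\sigma,C,S,R$, with the following properties.*

1. *For every strategy, with probability at least $1-\delta$, every admissible linear protocol satisfies*
$$\varepsilon\ge c\,(1+\|K\|)^{-k}.$$
2. *Suppose that $k\ge\rho:=\operatorname{rank}R$, and put $k'=1+\lfloor(k-\rho)/r\rfloor$. For each $L\ge L_0$ there is a strategy such that, with probability at least $1-\delta$, some controller (2) stabilizes all consistent systems of this follower and satisfies*
$$\|K\|\le L,\qquad\varepsilon\le c'L^{-k'}.$$

*For a first-order leader, $r=\rho=1$ and $k'=k$, so the exponents coincide.*

*Proof of 1).* We bound the smallest singular value of $\Phi$ on $\mathcal D^{\mathbb C}$ by a volume argument.

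Let $f_1,\dots,f_d$, with $d\le\tau$, be the orthonormal basis of $\mathcal D$ obtained by orthogonalizing the samples in their order of arrival. Define
$$\mathcal V_j=\operatorname{span}_{\mathbb C}\{\Phi f_l\mid l<j\},\qquad h_j=\operatorname{dist}(\Phi f_j,\mathcal V_j).$$
Let $a_j$ be the largest value of $\|\xi\|$ over unit vectors $(\xi,\zeta)\in\mathbb C^n\times\mathbb C^{p-1}$ orthogonal to $\mathcal V_j$.

*Step 1: a good event.* Suppose that $f_j$ arises from $z(t)$. Condition on $\mathcal F_t$ and take $(\xi,\zeta)$ attaining $a_j$. By Lemma 3,
$$h_j\ge|(\xi,\zeta)^*\Phi f_j|=|\sigma\xi^*g+\text{constant}|,$$
where $g$ is a real standard Gaussian vector. The real or the imaginary part of $\sigma\xi^*g$ has standard deviation at least $\sigma a_j/\sqrt2$. Hence the event $h_j<\theta a_j$ has conditional probability at most $2\theta/\sigma$.

Take $\theta=\min\{1,\delta\sigma/(4\tau)\}$, and choose $\beta\ge1$ with $\Pr(\|\Phi\|>\beta)\le\delta/2$. By a union bound over $t$, with probability at least $1-\delta$,
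$$\|\Phi\|\le\beta\quad\text{and}\quad h_j\ge\theta a_j\ \text{ for all }j.\tag{9}$$

*Step 2: the distances.* Assume (9), and consider an admissible protocol with $\varepsilon<\infty$. Put $L=1+\|K\|$. By Lemma 8, $\operatorname{gr}K\subseteq\mathcal D$.

For $j\le n$, some unit vector $(\xi,0)$ is orthogonal to $\mathcal V_j$. Thus $a_j=1$ and $h_j\ge\theta$.

For $j>n$, choose a unit vector $(\xi,\zeta)$ orthogonal to all $\Phi f_l$ with $l\ne j$. This is possible because $d-1<n+p-1$. Then $\|\xi\|\le a_j\le h_j/\theta$, and
$$|(\xi,\zeta)^*\Phi z|\le h_j\|z\|\qquad\text{for all }z\in\mathcal D^{\mathbb C}.$$
Substituting $z=(x,Kx)$ gives, for all $x\in\mathbb C^n$,
$$|\zeta^*QCx|\le(h_j+\beta\|\xi\|)L\|x\|\le\frac{2\beta Lh_j}{\theta}\|x\|.$$
Let $s_C>0$ be the $p$th singular value of $C$. It follows that $s_C\|\zeta\|\le2\beta Lh_j/\theta$. Since $\|\xi\|+\|\zeta\|\ge1$, we obtain
$$h_j\ge\theta_1/L,\qquad\theta_1=\theta/(1+2\beta/s_C).$$

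*Step 3: the error.* The singular values of $\Phi$ on $\mathcal D^{\mathbb C}$ have product $h_1\cdots h_d\ge\theta_1^\tau L^{-k}$. Each is at most $\beta$, so the smallest is at least $(\theta_1/\beta)^\tau L^{-k}$.

Since $H\mathcal D=\mathbb R^p$ and $d<n+p$, condition (5) fails. Lemma 8 therefore gives a steady state $z\in\mathcal D^{\mathbb C}$ with
$$2\varepsilon\ge\|Hz-b\|\ge\|QHz\|=\|\Phi z\|\ge(\theta_1/\beta)^\tau L^{-k}\|z\|.$$
Finally, either $2\varepsilon\ge\|b\|/2$ or $\|z\|\ge\|b\|/(2\|C\|)$. Both cases give the claim. ∎

*Proof of 2).* Setting the surplus inputs to zero, we may assume that $m=p$. After an orthogonal change of output coordinates, $\operatorname{im}R=\{0\}\times\mathbb R^\rho$. Partition $y=(y',y'')$ and $u=(u',u'')$, with first blocks of size $p-\rho$. Let $C'$ and $B'$ consist of the corresponding rows of $C$ and columns of $B$. For a large parameter $\alpha$, define
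$$\chi(x,u)=C'x-u'/\alpha.$$
We first fix $(A,B)$ outside a null set. The constants in $O(\cdot)$ may depend on this pair, but the strategy does not.

*Step 1: the first $n+\rho$ samples.* Apply $u'=\alpha C'x$. The resulting system is controllable from its last input for all large $\alpha$. Indeed, the controllability determinant is a polynomial in $\alpha$ that is almost surely nonzero at $\alpha=0$. Choosing $u''$ by Proposition 2 gives
$$\mathcal D_{n+\rho}=\ker\chi.$$

*Step 2: iterative refinement.* Let $\mu$ be an eigenvalue of $S$ with eigenvector $\phi_\mu$, chosen so that $\phi_{\bar\mu}=\bar\phi_\mu$. By the argument for Lemma 5.2, each $y\in\mathbb C^p$ determines a unique $z_\mu(y)=(\pi,\gamma)$ with
$$A\pi+B\gamma=\mu\pi,\qquad C\pi=y.$$
We have $\chi z_\mu(y)=y'+O(\|y\|/\alpha)$. For large $\alpha$, the map $y'\mapsto\chi z_\mu(y',0)$ thus has an inverse $M_\mu=I+O(1/\alpha)$.

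Let $e_\mu$ be the vector of least norm for which $z_\mu(R\phi_\mu+(e_\mu,0))$ lies in the current complexified data space. It can be computed from the data, since $[A\ B]$ is known on that space. After Step 1, the vector $-M_\mu\chi z_\mu(R\phi_\mu)$ is feasible, so $e_\mu=O(1/\alpha)$.

As $e_{\bar\mu}=\bar e_\mu$, the real and imaginary parts of all the $e_\mu$ span a space of dimension at most $r$. During the next $r$ steps, choose $u'(t)$ so that the vectors $\chi(x(t),u(t))$ span this space. The data space contains $\ker\chi$, so its complexification now contains every $z$ with $\chi z=e_\mu$. In particular, it contains $z_\mu(M_\mu e_\mu,0)$. Subtracting this vector shows that
$$(I-M_\mu)e_\mu=O(\|e_\mu\|/\alpha)$$
has become feasible.

There is time for $k'-1$ such rounds, after which $e_\mu=O(\alpha^{-k'})$. The corresponding vectors $z_\mu$ define real matrices $\Pi,\Gamma$ with
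$$\operatorname{im}\operatorname{col}(\Pi,\Gamma)\subseteq\mathcal D,\qquad A\Pi+B\Gamma=\Pi S,\qquad\|C\Pi-R\|=O(\alpha^{-k'}).$$
For any stabilizing $K$ with $\operatorname{gr}K\subseteq\mathcal D$, the controller (2) gives $x-\Pi x_r\to0$ for all consistent systems. Since the powers of $S$ are bounded, $\varepsilon=O(\alpha^{-k'})$.

*Step 3: a stabilizing gain of order $\alpha$.* We use the decoupling transformation of singular perturbation theory [18]. Almost surely, $\Lambda=C'B'$ is invertible. Take coordinates $x_s=Vx$ and $x_f=C'x$, where the rows of $V$ form a basis of the left kernel of $B'$. With $u'=\alpha C'x$ and $u''=(0,\dots,0,\nu)$, the state and input matrices are
$$\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}+\alpha\Lambda\end{bmatrix},\qquad\begin{bmatrix}b_s\\b_f\end{bmatrix}.$$
The matrix $[\Lambda\ b_f]=C'B$ has a density, so $(\Lambda,b_f)$ is almost surely controllable. Since $p\le n$, almost surely $B$ has full column rank, and then $b_s\ne0$. Given $B$, the matrix $A_{11}$ has a density, so $(A_{11},b_s)$ is almost surely controllable too. After a feedback from $x_s$ to $\nu$ that is independent of $\alpha$, we may assume that $A_{11}$ is stable.

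By the implicit function theorem, the equation
$$\Lambda P=\alpha^{-1}\big(PA_{11}+A_{21}-(PA_{12}+A_{22})P\big)$$
has a solution $P=O(1/\alpha)$ for large $\alpha$. Put $\tilde x=x_f+Px_s$ and $\Lambda_\alpha=\Lambda+(A_{22}+PA_{12})/\alpha$. Then
$$x_s(t+1)=(A_{11}-A_{12}P)x_s(t)+A_{12}\tilde x(t)+b_s\nu(t),$$
$$\tilde x(t+1)=\alpha\Lambda_\alpha\tilde x(t)+(b_f+Pb_s)\nu(t).$$
The pair $(\Lambda_\alpha,b_f+Pb_s)$ converges to a controllable pair. Ackermann's formula therefore gives $F_\alpha=O(1)$ such that $\Lambda_\alpha+(b_f+Pb_s)F_\alpha$ is nilpotent. With $\nu=\alpha F_\alpha\tilde x$, the closed loop is block triangular and stable for large $\alpha$. The total gain satisfies $\|K\|=O(\alpha)$ and $\operatorname{gr}K\subseteq\ker\chi\subseteq\mathcal D$.

*Step 4: uniform constants.* For almost every $(A,B)$, we have found a finite $c_1$ such that $\|K\|\le c_1\alpha$ and $\varepsilon\le c_1\alpha^{-k'}$ for all $\alpha\ge c_1$. Hence one deterministic $c_1$ works with probability at least $1-\delta$. Take $\alpha=L/c_1$, $L_0=c_1^2$ and $c'=c_1^{k'+1}$. ∎

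## VI. Illustrative example

Consider a constant leader and a disturbance-free follower with
$$S=1,\quad R=\begin{bmatrix}0\\1\end{bmatrix},\quad A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad B=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=I,\quad D=0.$$
For these dimensions, Theorem 6 gives four samples, as many as identification requires.

As predicted by Proposition 7, three suitably chosen samples suffice for this particular follower. The data
$$[x(0)\ \cdots\ x(3)]=\begin{bmatrix}0&0&1&1\\1&1&1&2\end{bmatrix},\qquad U_-=\begin{bmatrix}-1&0&0\\0&0&0\end{bmatrix}$$
satisfy Proposition 1 with
$$K=\begin{bmatrix}-1&-2\\0&0\end{bmatrix},\qquad\Pi=R,\qquad\Gamma=\begin{bmatrix}-1\\0\end{bmatrix}.$$
They leave the second column of $B$ undetermined. However, the same inputs fail after any change of the lower right entry of $A$, since (4) then requires the second input.

The experiment in Theorem 11 does not use the model. For $\alpha>2$, three samples give the data space on which the first input equals $\alpha$ times the first state. This space contains the graph of the deadbeat gain
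$$K=\begin{bmatrix}\alpha&0\\-\alpha&-1\end{bmatrix}$$
and a steady state with output $(-1/(\alpha-2),\,1)$. The guaranteed error is thus $1/(\alpha-2)$ at a gain of order $\alpha$, in agreement with the exponent $k=1$.

## VII. Conclusions and future work

We have determined the shortest adaptive experiment after which the conditions of [1] hold for almost every follower satisfying Assumption 2. Without feedthrough, no linear protocol improves on it, and square followers must be identified. With feedthrough of rank below $p$, an internal model saves exactly $\dim(\operatorname{im}D\cap\operatorname{im}R)$ samples. For disturbance-free Gaussian followers without feedthrough and a first-order leader, each sample between $n+1$ and $n+p-1$ improves the attainable error by one power of the gain.

Two gaps remain. The exponents in Theorem 11 need not coincide for leaders of higher order, and the bounds in Theorem 9 differ by one sample when $D$ has full row rank. It would also be of interest to find how the constants in Theorem 11 depend on the dimensions.
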